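# Nonlinear Robust Periodic Output Regulation through Singularities of the Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank of oscillators is known to regulate a periodic minimum-phase system in normal form, with a domain of attraction independent of the number of oscillators. We study smooth, single-input single-output, input-affine, $T$-periodic systems whose high-frequency gain may change sign along the steady state. Such systems have no normal form, and we ask no stability of their zero dynamics. The results are local, around a known nominal periodic trajectory with zero error. We assume that the linearisation is stabilisable and detectable, and that the zeros of the gain are nondegenerate, which is generic in dimension at least two. We prove that exact regulation, robust to all small periodic $C^8$ perturbations of the plant and with deviations proportional to their size, is possible if and only if a finite matrix built from the linearised zero dynamics has full row rank. Necessity holds for every regulator. Sufficiency is obtained with a linear error feedback containing an infinite bank of oscillators, updated once per period. With $n_o$ oscillators and a small leakage, the domain of attraction is uniform in $n_o$ and the steady-state $L^2$ error is $O(n_o^{-1/2})$. For an open and dense set of linearisations, the rank condition reduces to counting the signs of one exponent attached to each zero of the gain. For a boost converter whose current reverses, this gives a sharp and explicit threshold.

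**Keywords:** Nonlinear output regulation · Repetitive control · Ill-defined relative degree · Non-minimum phase systems · Non-resonance

## 1 Introduction

Tracking and rejecting periodic signals in spite of model errors is a basic task in power electronics and motion control. For linear time-invariant plants it was settled by Francis, Wonham and Davison [1, 2]. Given stabilisability and detectability, robust regulation is possible exactly when no zero of the plant resonates with the exogenous signals, and a linear internal model then achieves it.

A nonlinear plant generates all the harmonics of the exogenous period, and smooth finite-dimensional regulators cannot in general be robust to unstructured perturbations [3]. Astolfi, Praly and Marconi [4] showed that a bank of $n_o$ oscillators has a domain of attraction independent of $n_o$, and that the infinite bank regulates exactly. Their plants are minimum phase, in normal form, with constant high-frequency gain. They leave open the case of systems that are not in normal form and possibly non-minimum phase.

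Along a periodic trajectory, the gain from the input to the derivative of the error is a periodic function $b(t)$. A relative degree larger than one requires $b\equiv0$, which unstructured perturbations destroy. Generically, then, either $b$ never vanishes or it changes sign. In the second case neither the plant nor any nearby plant has a normal form along the trajectory. This occurs, for instance, in a boost converter whose inductor current reverses.

The objective of this work is to solve the local problem in both generic cases, for single-input single-output input-affine plants with a stabilisable and detectable linearisation. We attach an exponent to each zero of $b$, and call the zero *free* or *pinned* according to the sign of the exponent. The results are as follows.

- Robust exact regulation, with deviations proportional to the perturbation, is possible if and only if a finite-dimensional *matching map* is onto. When $b$ has no zero, this is the usual non-resonance condition.
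- If the map is onto, a linear error-feedback regulator solves the problem. It does not need to know where the gain of the perturbed plant vanishes. Its versions with $n_o$ oscillators have a common domain of attraction, and their error tends to zero as $n_o$ grows.
- If the map is not onto, there are perturbations under which every input of proportional size leaves an error of proportional size.
- For generic linearisations of dimension $n\ge2$, the map is onto exactly when the pinned zeros do not outnumber the free ones over a period, and outnumber them by at most $n-1$ in any run of consecutive zeros.

The main technical difficulty is that a perturbation moves the zeros of $b$. An inverse of the nominal plant therefore loses a derivative on the true plant. Moreover, the steady-state input can fail to be Lipschitz even for smooth data, so smoothness cannot compensate for this loss. We prove instead that the steady-state input-output map is monotone with respect to a fixed multiplier, in a norm that is weak near the free zeros and strong near the pinned ones.

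Section 2 states the problem. Section 3 gives the regulator, the main results and a comparison with the literature. Section 4 contains two examples, and Section 5 concludes. All proofs are in the Appendix.

*Notation.* Smooth means $C^\infty$, and periodic means $T$-periodic. $C^k_T$ and $H^\gamma_T$ are the spaces of periodic functions of class $C^k$ and of Sobolev class $H^\gamma$. The norm of $L^2(0,T)$ is $\|\cdot\|$, and integrals without limits are over $[0,T]$. Dots and primes denote time derivatives.

## 2 Problem Statement

We consider plants

$$\dot x=f(t,x)+g(t,x)u,\qquad e=h(t,x),\tag{1}$$

with $x\in\mathbb R^n$ and $u,e\in\mathbb R$. The functions $f,g,h$ are smooth and periodic in $t$, and this dependence accounts for references and disturbances. Only $e$ is measured.

We know $T$, a nominal model $(f_0,g_0,h_0)$, and a smooth periodic state-input trajectory of this model along which $e=0$. Taking that trajectory as the origin of $x$ and $u$, we have $f_0(t,0)=0$ and $h_0(t,0)=0$. The true plant is unknown. Its distance from the model is

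$$\varepsilon:=\|(f,g,h)-(f_0,g_0,h_0)\|_{C^8([0,T]\times\{|x|\le1\})}.$$

**Definition 1.** *Robust exact regulation is solvable* if there are a causal error-feedback regulator and numbers $r,c>0$ such that, whenever $\varepsilon\le r$ and $|x(0)|\le r$, the closed-loop solution exists for all $t\ge0$ and

$$\sup_{t\ge0}\big(|x(t)|+|u(t)|\big)\le c\,(|x(0)|+\varepsilon),\qquad \lim_{t\to\infty}e(t)=0 .$$

Define the periodic functions

$$A=\partial_xf_0(\cdot,0),\quad B=g_0(\cdot,0),\quad C=\partial_xh_0(\cdot,0),\quad b=CB,\quad C_1=\dot C+CA .$$

For the linearised model, $\dot e=C_1x+bu$.

**Assumption 1.** There are smooth periodic gains $F,G$ such that $A+BF$ and $A-GC$ are exponentially stable.

**Assumption 2.** At each zero $t_i$ of $b$, we have $\dot b(t_i)\ne0$, the rows $C(t_i)$ and $C_1(t_i)$ are independent, and

$$\lambda_i:=-1-\frac{C_1(t_i)B(t_i)}{\dot b(t_i)}\ne0 .\tag{2}$$

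We call $t_i$ *free* if $\lambda_i>0$ and *pinned* if $\lambda_i<0$. The corresponding index sets are $\mathcal F$ and $\mathcal P$.

The names come from the linearised zero dynamics

$$\dot x=Ax+Bu,\qquad Cx=0 .\tag{3}$$

To leading order, (3) has a mode $u\sim|t-t_i|^{\lambda_i}$ on each side of $t_i$. At a free zero these two modes are bounded and can be chosen independently. At a pinned zero, boundedness of $u$ excludes them.

Choose the time origin so that $b(0)\neq0$, and separate the $m$ zeros by points

$$0=s_0<t_1<s_1<\dots<t_m<s_m=T .$$

Let $\mathcal Z_i$ be the space of solutions of (3) on $[s_{i-1},s_i]$ with $x$ absolutely continuous and $u$ bounded. By Lemma 1 in the Appendix,

$$\dim\mathcal Z_i=n\quad(i\in\mathcal F),\qquad \dim\mathcal Z_i=n-2\quad(i\in\mathcal P).\tag{4}$$

If $b$ has no zero, we use the single arc $[0,T]$, whose solution space has dimension $n-1$.

**Definition 2.** The model is *non-resonant* if the matching map

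$$\mathfrak M:\ \prod_i\mathcal Z_i\to\prod_i\ker C(s_i),\qquad (x_i,u_i)_i\mapsto\big(x_{i+1}(s_i)-x_i(s_i)\big)_i$$

is onto. Indices are cyclic, and the times $0$ and $T$ are identified.

*Remark.* Each $\ker C(s_i)$ has dimension $n-1$, so this is a rank condition on a finite matrix. When $b$ has no zero, it says that $1$ is not a Floquet multiplier of the zero dynamics.

## 3 Main Results

### 3.1 Internal-Model Based Regulator Design

The regulator consists of the stabiliser

$$\dot{\hat x}=A\hat x+Bu+G(e-C\hat x),\qquad u=F\hat x+v,\tag{5}$$

and of an internal model generating $v$. The latter is built from the following objects, which depend only on the nominal model.

- For periodic $v$, let $\mathcal Lv$ be the error along the unique periodic solution of the linearised model in closed loop with (5). The bounded $v$ with $\mathcal Lv=0$ form a finite-dimensional space $\mathcal K$ (see Section A.2). Choose trigonometric polynomials $\psi_l$ such that $v\mapsto(\int v\psi_l)_l$ is a bijection from $\mathcal K$ onto $\mathbb R^{\dim\mathcal K}$.
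- Take $\delta>0$ such that the intervals $[t_i-2\delta,t_i+2\delta]$ are disjoint and contained in $(0,T)$. Let $\chi_i\geq0$ be smooth, supported in $I_i=[t_i-\delta,t_i+\delta]$, equal to $1$ near $t_i$, nonincreasing in $|t-t_i|$, and extended periodically. Put $J=\bigcup_{i\in\mathcal P}I_i$.
- Take $\gamma\in(\frac12,1)$ such that $\gamma-\frac12<\lambda_i$ for all $i\in\mathcal F$.

The state space of the internal model is the Hilbert space

$$\mathcal H=\Big\{v\in H^\gamma_T:\ v|_J\in H^4(J),\ \int v\psi_l=0\ \ \forall l\Big\},\qquad \|v\|_{\mathcal H}^2=\|v\|^2_{H^\gamma_T}+\|v\|^2_{H^4(J)} .$$

Its elements are continuous. Let $\mathcal H_{n_o}$ be the subspace of trigonometric polynomials of degree at most $n_o$, and let $\mathcal H_\infty=\mathcal H$.

Given $v$, let $w$ be the periodic solution of $\dot w+w=v$. For a parameter $\sigma>0$, define

$$Mv=\sigma\mathcal Lv+\sum_{i\in\mathcal F}\frac{(\chi_i^2w)'}{\dot b(t_i)}-\sum_{i\in\mathcal P}\frac{(\chi_i^2w'')'''}{\dot b(t_i)} .\tag{6}$$

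The norm $\|Mv\|$ is bounded by a multiple of $\|v\|+\|v\|_{H^4(J)}$.

On $[jT,(j+1)T)$ we apply $v=v_j(t)$, where $v_j\in\mathcal H_{n_o}$. With a gain $\mu>0$, the update is defined by

$$\langle v_{j+1},\varphi\rangle_{\mathcal H}=\Big(1-\frac{\mu}{n_o}\Big)\langle v_j,\varphi\rangle_{\mathcal H}-\mu\int_{jT}^{(j+1)T}e\,M\varphi\,dt\qquad\forall\varphi\in\mathcal H_{n_o},\tag{7}$$

where $1/\infty=0$.

The regulator (5), (7) is linear and uses no derivative of $e$. For finite $n_o$, the signal $v$ is the output of one integrator and $n_o$ oscillators. Their state is reset once per period from finitely many weighted integrals of $e$.

### 3.2 Approximate Regulation

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the model be non-resonant. Fix $\delta$ small enough and then $\sigma$ large enough. There exist $\mu^\star,r,c>0$, independent of $n_o$, such that the following holds for every $\mu\in(0,\mu^\star]$, every finite $n_o\ge1$ and every plant with $\varepsilon\le r$.*

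1. *The closed loop (1), (5), (7) has an exponentially stable periodic solution. Its domain of attraction at time $0$ contains*
$$\mathcal N=\{(x,\hat x,v):\ v\in\mathcal H_{n_o},\ |x|+|\hat x|+\|v\|_{\mathcal H}\le r\}.$$
2. *Every solution starting in $\mathcal N$ satisfies*
$$\sup_t\big(|x|+|\hat x|+|u|\big)+\sup_j\|v_j\|_{\mathcal H}\le c\,\big(|x(0)|+|\hat x(0)|+\|v_0\|_{\mathcal H}+\varepsilon\big).\tag{8}$$
3. *The error $e_p$ along the periodic solution satisfies*
$$\int_0^T|e_p|^2dt\le\frac{c\,\varepsilon^2}{n_o},\qquad \sup_t|e_p(t)|\le\frac{c\,\varepsilon}{n_o^{1/3}} .$$

The accuracy can thus be improved by adding oscillators, without changing the stabiliser, $\sigma$ or $\mu$. The admissible sets of plants and initial conditions do not shrink.

### 3.3 Exact Regulation

**Theorem 2.** *Under the hypotheses of Theorem 1, the constants $\mu^\star,r,c$ can be chosen so that the following also holds for $n_o=\infty$. For every $\mu\in(0,\mu^\star]$ and every plant with $\varepsilon\le r$, the closed loop has a Lyapunov stable periodic solution with $e\equiv0$. Its plant state $x_p$ and input $u_p$ are continuous. Every solution starting in $\mathcal N$ satisfies (8) and*

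$$\lim_{t\to\infty}\big(|e(t)|+|x(t)-x_p(t)|+|u(t)-u_p(t)|\big)=0 .$$

### 3.4 Necessity and a Counting Rule

**Theorem 3.** *Let Assumption 2 hold, and suppose that $\mathfrak M$ is not onto. There is a smooth periodic $d(t)$ with the following property. For every $c>0$ there are $c',\eta_0>0$ such that, for $0<\eta\le\eta_0$, every solution of the plant $(f_0+\eta d,g_0,h_0)$, with any measurable input, satisfies*

$$\sup_{t\ge0}\big(|x|+|u|\big)\le c\eta\quad\Longrightarrow\quad\limsup_{t\to\infty}|e(t)|\ge c'\eta .$$

Theorem 3 applies even to regulators that know the perturbation. Together with Theorem 2, it gives the announced characterisation.

**Corollary 1.** *Under Assumptions 1 and 2, robust exact regulation is solvable if and only if the model is non-resonant.*

A *run* is a list of at most $m$ cyclically consecutive zeros of $b$. Its *excess* is the number of its pinned zeros minus the number of its free zeros. Consider the condition

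**(C)** every run has excess at most $n-1$, and the run of all $m$ zeros has excess at most $0$.

**Theorem 4.** *Let $n\ge2$.*

1. *Under Assumption 2, non-resonance implies (C).*
2. *Under Assumption 2, if $n=2$ and $m>0$, the model is non-resonant if and only if no two cyclically consecutive zeros are pinned.*
3. *In the space of smooth periodic triples $(A,B,C)$, with the $C^\infty$ topology, there is an open and dense set on which Assumption 2 holds and non-resonance is equivalent to (C).*

For a generic linearisation satisfying Assumption 1, solvability is therefore decided by $n$ and by the cyclic sequence of signs of the numbers (2).

### 3.5 Literature Review

- *Harmonic internal models and repetitive control.* The closest work is [4], from which we take the question of uniformity in $n_o$. Exact regulation of minimum-phase systems with a delay-based internal model is studied in [5]. Harmonic rejection with finitely many oscillators is studied in [6, 7]. Our theorems do not contain those of [4]. In its own class, [4] allows large uncertainty, cancels the first $n_o$ harmonics exactly, and has a better rate in $n_o$.

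- *Linear time-varying plants.* Paunonen [8] treats periodic plants by lifting, and expresses solvability through range conditions on the lifted operators. The recent theory of Zha and Zhang [9] assumes a uniform relative degree and minimum phase.

- *Tracking through singularities.* For a known model, exact tracking through singular points goes back to [10, 11]. Approximate and switching designs are given in [12, 13]. The recent continuation method of [14] uses the model and requires minimum phase. It is shown in [15] that a well-defined relative degree and minimum phase are necessary for an analytic compensator to track an open set of arbitrary references. Corollary 1 shows that neither is needed for robust regulation at a fixed period. We are not aware of an earlier solvability criterion for robust exact regulation through such singularities.

- *Related mathematical ideas.* Sign-changing periodic solutions of scalar Abel equations, which are the zero dynamics of Section 4.2, are constructed in [16]. The multiplier (6) uses the positivity method of Friedrichs [17] and Moser [18]. Working above a regularity threshold at some singular points and below it at others is the idea of radial-point estimates [19]. The law (7) is a gradient-type learning law with Browder–Tikhonov regularisation.

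## 4 Examples

### 4.1 A Linear Example with a Nonsmooth Steady State

For $k>0$, consider

$$\dot e=-e+y+k\sin(t)\,u,\qquad \dot y=-y+u+d(t),$$

with nominal value $d=0$. The zeros $0$ and $\pi$ of the gain have exponents $-1-1/k$ and $1/k-1$. By Corollary 1 and Theorem 4, robust exact regulation is solvable for $k<1$ and is not solvable for $k>1$.

When $e\equiv0$, we have $u=-y/(k\sin t)$ and

$$\dot y+\Big(1+\frac1{k\sin t}\Big)y=d .$$

The homogeneous solution $\exp(-t)|\tan(t/2)|^{-1/k}$ is unbounded at $0$. Let $k<1$, and let $d\ge0$ be a small nonzero bump supported in $(0,\pi)$ modulo $2\pi$. The only bounded periodic error-zeroing input then vanishes on $(\pi,2\pi)$, and behaves like a nonzero multiple of $(\pi-t)^{1/k-1}$ to the left of $\pi$.

The regulator equations thus have no smooth solution, and for $\frac12<k<1$ the input is not Lipschitz. The regulator of Theorem 2 nevertheless converges to it uniformly.

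### 4.2 A Boost Converter with Current Reversal

The averaged model of a boost converter is

$$L\dot I=E-uV,\qquad C_0\dot V=uI-V/R,\qquad e=V-V^*(t),$$

with positive parameters. Let $(I^*,V^*,u^*)$ be a smooth periodic trajectory with $u^*>0$. Suppose that $I^*$ changes sign and has simple zeros.

Along the unforced linearisation, the energy $\frac12(L\tilde I^2+C_0\tilde V^2)$ has derivative $-\tilde V^2/R$. Since $u^*>0$, the invariance principle gives Assumption 1 with $F=0$ and $G=0$. Moreover,

$$b=\frac{I^*}{C_0},\qquad C_1=\Big(\frac{u^*}{C_0},\,-\frac1{RC_0}\Big),\qquad \lambda_i=\frac{E}{L\dot I^*(t_i)}-2 .$$

Assumption 2 holds if $L\dot I^*(t_i)\neq E/2$ for all $i$. Downward crossings are always pinned, and they alternate with upward crossings. Under Assumption 2, robust exact regulation is therefore solvable if and only if

$$L\dot I^*(t_i)<E/2\quad\text{at every upward zero crossing of the current.}$$

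Both outcomes occur. Take $I^*=I_0+I_1\sin\omega t$, with $0<I_0<I_1$ and $L\omega I_1<E$. Let $(V^*)^2$ be the periodic solution $W$ of

$$\tfrac12C_0\dot W+W/R=I^*(E-L\dot I^*),$$

which is positive for large $C_0$. The condition then reads $2L\omega\sqrt{I_1^2-I_0^2}<E$.

## 5 Conclusions

For single-input single-output input-affine plants satisfying Assumptions 1 and 2, local robust periodic regulation needs neither a normal form nor stable zero dynamics. The only obstruction is the failure of a finite rank condition, which generically amounts to a count of signs. When the condition holds, a linear regulator achieves exact regulation, and its finite-dimensional versions behave uniformly in the number of oscillators.

We have not treated multivariable plants, degenerate zeros of the gain, large perturbations or an unknown period. We do not claim that the rates in Theorem 1 are optimal.

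## A Proof of Theorems 1 and 2

Throughout, $K$ denotes a constant that may change from line to line. It is independent of the perturbed plant, of $n_o$ and of $\mu$.

### A.1 Study of the Linear Regulator Equations

Put $\hat C=C+C_1$. For $d\in C^0$ and $\rho\in C^1$, consider

$$\dot x=Ax+Bu+d,\qquad \hat Cx+bu=\rho .\tag{9}$$

Along solutions, $e=Cx$ obeys $\dot e+e=\rho+Cd$. Hence the solutions of (3) are the solutions of the homogeneous system (9) for which $Cx=0$ at one time.

**Lemma 1.** *Let Assumption 2 hold, and let $\hat C(t_i)x^0=\rho(t_i)$. On either half-arc $[s_{i-1},t_i]$ or $[t_i,s_i]$, the solutions of (9) with $u$ bounded and $x(t_i)=x^0$ form a nonempty affine space. Its dimension is $0$ if $t_i$ is pinned and $1$ if $t_i$ is free. For all these solutions $u$ is continuous, and $u(t_i)$ has the same value on both half-arcs.*

*Proof.* Away from $t_i$ we have $u=(\rho-\hat Cx)/b$, and (9) is a regular linear equation. It suffices to work with $\tau=t-t_i\in[0,\tau_0]$ for a small $\tau_0$. The other side is symmetric. Write $\lambda=\lambda_i$.

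If $x$ solves the first equation with $x(t_i)=x^0$, then

$$(\hat Cx-\rho)(t)=\int_{t_i}^t\big[\hat CBu+(\hat C'+\hat CA)x+\hat Cd-\dot\rho\big] .$$

Since $(\hat CB)(t_i)=-(1+\lambda)\dot b(t_i)$, division by $b$ turns the second equation into

$$(\Lambda+\mathcal R)u=\phi,\qquad \Lambda u(\tau)=u(\tau)-\frac{1+\lambda}{\tau}\int_0^\tau u .$$

Here $\phi$ is continuous and linear in $(x^0,d,\rho)$. The linear operator $\mathcal R$ has norm $O(\tau_0)$, both on $L^\infty$ and on $C^0$.

The equation $\Lambda u=\phi$ is a scalar linear differential equation for $\int_0^\tau u$. In both spaces, the kernel of $\Lambda$ is zero if $\lambda<0$ and is spanned by $\tau^\lambda$ if $\lambda>0$. A right inverse is

$$\Lambda^+\phi(\tau)=\phi(\tau)+(1+\lambda)\int_{y_0}^1y^{-1-\lambda}\phi(y\tau)\,dy,$$

where $y_0=0$ if $\lambda<0$ and $y_0=\tau_0/\tau$ if $\lambda>0$. Its norm is at most $1+|1+\lambda|/|\lambda|$.

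For small $\tau_0$, the second factor in $\Lambda+\mathcal R=\Lambda(I+\Lambda^+\mathcal R)$ is invertible in both spaces. The solution set is therefore the same in both spaces, and has the stated dimension. At $\tau=0$ the equation reads $-\lambda u(t_i)=\phi(0)$, and $\phi(0)$ does not depend on the side. ∎

For a solution of (3) with bounded input, $x(t_i)$ lies in $\ker C(t_i)\cap\ker C_1(t_i)$, which has dimension $n-2$. Lemma 1 thus gives (4), together with two further facts.

**(a)** The space $\mathcal Z_i$ has a basis consisting of $n-2$ *through* solutions, with independent values at $t_i$, and, if $t_i$ is free, two *one-sided* solutions, each vanishing on one half-arc. On each half-arc the nonzero ones are independent, and so are their values at its outer end.

**(b)** Let $t_i$ be free. Every solution of (3) on a half-arc with $t_i$ removed extends continuously to $t_i$, together with its input, and satisfies $C_1(t_i)x(t_i)=0$. Indeed, all solutions form a space of dimension $n-1$, and so do those with bounded input.

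**Lemma 2.** *If the model is also non-resonant, then (9) has a periodic solution with continuous $u$ for all $d\in C^0_T$ and $\rho\in C^1_T$.*

*Proof.* Let $e^0$ be the periodic solution of $\dot e+e=\rho+Cd$. For each $i$, choose $x^0$ with $C(t_i)x^0=e^0(t_i)$ and $\hat C(t_i)x^0=\rho(t_i)$. Lemma 1 gives a solution on the $i$-th arc with $Cx=e^0$. If $m=0$, take any solution with $C(0)x(0)=e^0(0)$.

The jumps at the points $s_i$ lie in $\ker C(s_i)$. As $\mathfrak M$ is onto, we can remove them by adding elements of the spaces $\mathcal Z_i$. Then $u=(\rho-\hat Cx)/b$ is continuous at the points $s_i$ as well. ∎

### A.2 Reduction to a Stable Plant

The interconnection of (1) and (5) has the form (1), with state $(x,\hat x)$ and input $v$. Its distance from its nominal version is at most $K\varepsilon$, and its nominal linearisation is exponentially stable.

The matrices $C$ and $C_1$ become $(C,0)$ and $(C_1,bF)$, and the input vector consists of two copies of $B$. Hence $b$, the exponents $\lambda_i$ and Assumption 2 are unchanged. The new zero dynamics are (3) in cascade with $\dot{\hat x}=(A-GC)\hat x+Bu$. The new matching map is thus block triangular. Its diagonal blocks are $\mathfrak M$ and the matching map of $\dot{\hat x}=(A-GC)\hat x$, which is bijective by stability. So non-resonance is preserved.

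In the rest of Appendix A, the symbols $x,f,g,h,A,B,C,C_1$ refer to this interconnection, and $A$ is exponentially stable. The space $\mathcal K$ consists of the bounded inputs of periodic solutions of (3). By Lemma 1 it is finite-dimensional, and its elements are continuous.

Choose a Euclidean norm in which the monodromy matrix of $A$ is a contraction. There is $\nu<1$ such that, for small $\varepsilon$ and $\|v\|_{\mathcal H}$, the period map of $\dot x=f+gv$ is a $\nu$-contraction of a fixed small ball. Its fixed point gives a periodic solution $x_v$, whose error we denote by $e_v$. Since $\mathcal H$ embeds in $C^0_T$ and in $C^3(J)$, the differential equation gives

$$\|x_v\|_{C^1}+\|x_v\|_{C^4(J)}\le K(\varepsilon+\|v\|_{\mathcal H}),\qquad \|x_{v^1}-x_{v^2}\|_\infty\le K\|v^1-v^2\|_{\mathcal H}.\tag{10}$$

Put $\kappa=C_1B+b$, so that $\kappa(t_i)=-(1+\lambda_i)\dot b(t_i)$. We take $\delta$ so small that, on $I_i$,

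$$\frac{\dot b/2-\kappa}{\dot b(t_i)}>1\quad(i\in\mathcal F),\qquad \frac{3\dot b/2+\kappa}{\dot b(t_i)}>\frac12\quad(i\in\mathcal P).\tag{11}$$

This is possible because the values of these quotients at $t_i$ are $\frac32+\lambda_i$ and $\frac12-\lambda_i$.

### A.3 Existence of a Periodic Solution with Zero Error

Let $J'=\bigcup_{i\in\mathcal P}[t_i-2\delta,t_i+2\delta]$.

**Proposition 1.** *For small $\varepsilon$ there is $v^*\in\mathcal H$ such that $e_{v^*}=0$ and*

$$\|v^*\|_{H^\gamma_T}+\|v^*\|_{C^5(J')}\le K\varepsilon .$$

*Proof.* Put $a=h+h_t+h_xf$ and $\beta=h_xg$, so that $\dot e+e=a+\beta v$. A periodic solution has $e\equiv0$ as soon as $a+\beta v\equiv0$.

*Step 1: a continuous solution.* We hold the zeros of $\beta$ fixed by a change of time $\Theta(t)=t+\sum_i\vartheta_i\chi_i(t)$, where $\vartheta\in\mathbb R^m$ is small and unknown. The operator

$$Dz=\frac{z-\sum_iz(t_i)\chi_i}{b}$$

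is bounded from $C^1_T$ to $C^0_T$. For $(y,v,\vartheta)\in C^1_T\times C^0_T\times\mathbb R^m$, evaluate $f,g,a,\beta$ at $(\Theta(t),y(t))$ and define

$$\mathfrak F(y,v,\vartheta)=\Big(\dot y-\dot\Theta(f+gv),\ \ Da+(D\beta)v,\ \ (a|_{t_i})_i,\ \ (\beta|_{t_i})_i,\ \ \big({\textstyle\int} v\,\psi_l(\Theta)\dot\Theta\big)_l\Big).$$

The first two components lie in $C^0_T$. The map $\mathfrak F$ is $C^1$ near $0$, and $\|\mathfrak F(0)\|\le K\varepsilon$. Its derivative at $(y,v,\vartheta)$ differs by at most $K(\varepsilon+\|(y,v,\vartheta)\|)$ from the nominal derivative at $0$, which is

$$\mathfrak F_0'(y,v,\vartheta)=\Big(\dot y-Ay-Bv,\ \ D(\hat Cy)+v,\ \ \big((\hat Cy)(t_i)\big)_i,\ \ \big(\dot b(t_i)\vartheta_i+\beta_x(t_i,0)y(t_i)\big)_i,\ \ \big({\textstyle\int} v\psi_l\big)_l\Big).$$

In this last formula $\beta$ is the nominal one.

The operator $\mathfrak F_0'$ is bijective. Indeed, prescribing the values $(d,\phi,(\alpha_i))$ of its first three components amounts to (9) for $u=v-\phi$, with forcing $d+B\phi$ and $\rho=\sum\alpha_i\chi_i$. Lemma 2 solves this system, and $v$ is unique modulo $\mathcal K$. The last component fixes the element of $\mathcal K$, and the fourth then fixes $\vartheta$.

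The contraction principle, applied to $I-(\mathfrak F_0')^{-1}\mathfrak F$, gives a zero of $\mathfrak F$ of norm at most $K\varepsilon$. At this zero, $a+\beta v\equiv0$. Thus $x^*=y\circ\Theta^{-1}$ and $v^*=v\circ\Theta^{-1}$ form a periodic solution with

$$e\equiv0,\qquad \int v^*\psi_l=0,\qquad \|x^*\|_{C^1}+\|v^*\|_\infty\le K\varepsilon .$$

The function $\beta^*(t)=\beta(t,x^*(t))$ is within $K\varepsilon$ of $b$ in $C^1$. Its only zeros are $t_i^*=t_i+\vartheta_i$.

*Step 2: equations for the derivatives.* Off these zeros, $v^*=-a/\beta^*$ is smooth. On any fixed compact set containing no $t_i$, successive differentiation gives $\|v^*\|_{C^5}\le K\varepsilon$.

Define $q(t,x,v)=(\partial_t+(f+gv)\cdot\partial_x)(a+\beta v)$, with $v$ held constant. For the nominal model, $q(t,0,0)=0$ and $q_v(t_i,0,0)=-\lambda_i\dot b(t_i)$. Differentiating $a+\beta v^*=0$ twice gives

$$\beta^*\dot v^*+q=0,\qquad \beta^*\ddot v^*+(\dot\beta^*+q_v)\dot v^*=-q_t-q_x\dot x^* .\tag{12}$$

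With $\tau=t-t_i^*$ and $z=\dot v^*$, the second equation becomes

$$\tau z'+kz=\phi,\qquad k=\frac{\tau}{\beta^*}(\dot\beta^*+q_v),\qquad \phi=-\frac{\tau}{\beta^*}(q_t+q_x\dot x^*).\tag{13}$$

The functions $k$ and $\phi$ are continuous, and $|\phi|\le K\varepsilon$. By fixing a small interval $|\tau|\le\tau_0$ and taking $\varepsilon$ small, we can make $k$ as close to $1-\lambda_i$ as we wish.

*Step 3: free zeros.* Choose $\lambda_*\in(\gamma-\frac12,1)$ smaller than all the free exponents. We may assume $k\le1-\lambda_*$. Integrating (13) inwards from $|\tau|=\tau_0$ gives

$$|\dot v^*|\le K\varepsilon|\tau|^{\lambda_*-1}.$$

So $\dot v^*$ has $L^p$ norm at most $K\varepsilon$ near $t_i^*$, where $p\in(1,2)$ is defined by $1/p=\frac32-\gamma$.

*Step 4: pinned zeros.* Consider any equation $\tau z'+kz=\phi$ with continuous data and $k$ bounded below by a positive constant. Its nonzero homogeneous solutions are unbounded at $0$. Hence its only bounded solution on $0<|\tau|\le\tau_0$ is

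$$z(\tau)=\int_0^1\exp\Big(-\int_y^1\frac{k(s\tau)}{s}\,ds\Big)\frac{\phi(y\tau)}{y}\,dy .\tag{14}$$

This solution extends continuously, with $z(0)=\phi(0)/k(0)$. If $k$ and $\phi$ are $C^j$, differentiation under the integral shows that $z$ is $C^j$ and $\|z\|_{C^j}\le K\|\phi\|_{C^j}$. The constant depends on $\|k\|_{C^j}$ and on the lower bound for $k$.

Apply this first to $z=v^*-v^*(t_i^*)$. By the first equation in (12), it solves such an equation, with coefficient close to $-\lambda_i>0$ and right-hand side

$$-\frac{\tau}{\beta^*}\,q\big(t,x^*(t),v^*(t_i^*)\big).$$

Since $z(0)=0$, the last factor vanishes at $\tau=0$. That factor is $C^1$, so the right-hand side is $O(\tau)$. By (14), $z=O(\tau)$, and the equation then shows that $\dot v^*$ is bounded.

We can therefore apply (14) to (13). Suppose that $\|v^*\|_{C^j}\le K\varepsilon$ near $t_i^*$ for some $j\le4$. Then $\|x^*\|_{C^{j+1}}\le K\varepsilon$, and $\tau/\beta^*$ is bounded in $C^j$. So $\|k\|_{C^j}\le K$ and $\|\phi\|_{C^j}\le K\varepsilon$, whence $\|v^*\|_{C^{j+1}}\le K\varepsilon$. Induction from $j=0$ gives the $C^5$ bound. It uses at most seven derivatives of the plant.

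Altogether, $\|v^*\|_{W^{1,p}}\le K\varepsilon$ over a period. The Sobolev embedding $W^{1,p}\subset H^\gamma$ on the circle completes the proof. ∎

### A.4 Monotonicity of the Steady-State Map

For $v\in\mathcal H$, let $w$ and $\xi$ be the periodic solutions of

$$\dot w+w=v,\qquad \dot\xi=A\xi+(AB+B-\dot B)w .\tag{15}$$

Then $x=\xi+Bw$ solves $\dot x=Ax+Bv$, so $\mathcal Lv=C\xi+bw$. Define

$$\|v\|_*^2=\|w\|^2+\sum_{i\in\mathcal P}\|\chi_iw''\|^2,\qquad Q(v)=\|\xi\|^2+\|bw\|^2+\sum_{i\in\mathcal P}\big(\|\chi_iw\|^2+\|\chi_iw'\|^2\big).$$

**Lemma 3.** *For every $\eta>0$ there is $K_\eta$ such that $Q(v)\le\eta\|v\|_*^2+K_\eta\|\mathcal Lv\|^2$ for all $v\in\mathcal H$.*

*Proof.* Let $i\in\mathcal P$. As $\chi_i=1$ near $t_i$, we have $|w(t_i)|+|w'(t_i)|\le K\|v\|_*$. As $\chi_i$ decreases away from $t_i$,

$$\chi_i(t)|w'(t)|\le|w'(t_i)|+\int\chi_i|w''|,\qquad \chi_i(t)|w(t)|\le|w(t_i)|+\int\chi_i|w'| .$$

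So $\chi_iw$ and $\chi_iw'$ are uniformly bounded by $K\|v\|_*$, and $Q(v)\le K\|v\|_*^2$.

If the lemma fails, there are $v_k$ with $\|v_k\|_*=1$, $\|\mathcal Lv_k\|\to0$ and $Q(v_k)\ge\eta$. Along a subsequence, $w_k$ converges weakly in $L^2$ to some $w$, and $\xi_k$ converges uniformly to the corresponding $\xi$. Then $bw_k=\mathcal Lv_k-C\xi_k$ converges strongly.

For $i\in\mathcal P$, the sequence $w_k$ is locally bounded in $H^2$ on $\{\chi_i>0\}$, so it converges there locally in $C^1$. By dominated convergence, $\chi_iw_k$ and $\chi_iw_k'$ converge strongly in $L^2$. Since $Q(v_k)\ge\eta$, we conclude that $w\ne0$.

The limit satisfies $C\xi+bw=0$. Off the zeros of $b$ it is therefore smooth, and $x=\xi+Bw$, $u=\dot w+w$ solve (3). Near a pinned zero, $w$ is $C^1$.

At a free zero, fact (b) shows that $x$ and $u$ have one-sided limits, with $C_1(t_i)x(t_i\pm)=0$. Since $\xi$ is continuous and $(C_1B)(t_i)\ne0$, the identity $C_1x=C_1\xi+C_1Bw$ shows that $w$ is continuous there.

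Thus $w$ is Lipschitz, $u$ is bounded, and $u\in\mathcal K$. Moreover,

$$\int u\psi_l=\int w(\psi_l-\dot\psi_l)=\lim_k\int v_k\psi_l=0 .$$

Hence $u=0$, and so $w=0$. This is a contradiction. ∎

**Proposition 2.** *For each large enough $\sigma$ there is $r_0>0$ such that, if $\varepsilon$, $\|v^1\|_{\mathcal H}$ and $\|v^2\|_{\mathcal H}$ are at most $r_0$, then*

$$\|e_{v^1}-e_{v^2}\|\le K\|v^1-v^2\|_*,\qquad \int(e_{v^1}-e_{v^2})\,M(v^1-v^2)\ge\tfrac1{16}\|v^1-v^2\|_*^2 .$$

*Proof.* Put $v=v^1-v^2$, $y=x_{v^1}-x_{v^2}$ and $\bar e=e_{v^1}-e_{v^2}$. Then $\dot y=\bar Ay+\bar Bv$ and $\bar e=\bar Cy$, where

$$\bar A=\int_0^1\partial_x(f+gv^2)(t,x_{v^2}+sy)\,ds,\qquad \bar B=g(t,x_{v^1}),\qquad \bar C=\int_0^1h_x(t,x_{v^2}+sy)\,ds .$$

By (10), this periodic triple is within $Kr_0$ of $(A,B,C)$, in $C^0\times C^1\times C^1$ over a period and in $C^3$ on $J$.

Form $\bar b,\bar C_1,\bar\kappa$ from the barred triple, and let $\bar\xi$ be given by the barred version of (15). Then $y=\bar\xi+\bar Bw$, and

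$$\bar e=\bar C\bar\xi+\bar bw,\qquad \bar e'=\bar bw'+\bar\kappa w+\bar C_1\bar\xi,\qquad \|\bar\xi-\xi\|+\|\bar e-\mathcal Lv\|\le Kr_0\|w\| .\tag{16}$$

This gives the first claim. For small $r_0$, the inequalities (11) remain true with barred numerators.

Let $i\in\mathcal F$ and write $\chi=\chi_i$. By (16) and integration by parts, the corresponding term of $\int\bar e\,Mv$ is

$$-\frac1{\dot b(t_i)}\int\chi^2\bar e'w=\frac1{\dot b(t_i)}\int\Big[\chi^2\big(\tfrac12\bar b'-\bar\kappa\big)w^2+\chi\chi'\bar b\,w^2-\chi^2w\,\bar C_1\bar\xi\Big].$$

Since $b\ne0$ on the support of $\chi'$, (11) bounds it below by

$$\tfrac12\|\chi w\|^2-K\big(\|bw\|^2+\|\bar\xi\|^2\big).$$

Now let $i\in\mathcal P$. Differentiating the expression for $\bar e'$ twice gives, on $I_i$,

$$\bar e'''=\bar bw'''+(2\bar b'+\bar\kappa)w''+\zeta,\qquad |\zeta|\le K(|w'|+|w|+|\bar\xi|).$$

The corresponding term is

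$$\frac1{\dot b(t_i)}\int\chi^2\bar e'''w''=\frac1{\dot b(t_i)}\int\Big[\chi^2\big(\tfrac32\bar b'+\bar\kappa\big)(w'')^2-\chi\chi'\bar b\,(w'')^2+\chi^2w''\zeta\Big].$$

On the support of $\chi'$, the function $\bar b/\dot b(t_i)$ has the sign of $t-t_i$, while $(t-t_i)\chi'\le0$. The middle contribution is therefore nonnegative. By (11), the whole term is at least

$$\tfrac14\|\chi w''\|^2-K\big(Q(v)+\|\bar\xi\|^2\big).$$

Finally, $\|w\|^2\le\sum_{i\in\mathcal F}\|\chi_iw\|^2+KQ(v)$. Summing and using (16), we obtain

$$\int\bar e\,Mv\ge\tfrac14\|v\|_*^2-K_1Q(v)+\sigma\|\mathcal Lv\|^2-K_1(1+\sigma)r_0\|w\|^2,$$

where $K_1$ is independent of $\sigma$ and of the small number $r_0$. By Lemma 3, for large $\sigma$,

$$K_1Q(v)\le\tfrac18\|v\|_*^2+\sigma\|\mathcal Lv\|^2 .$$

It remains to choose $r_0$ with $K_1(1+\sigma)r_0\le\frac1{16}$. ∎

### A.5 Equilibria of the Update Law

From now on $\sigma$ is fixed, and $\alpha=1/n_o\in[0,1]$. For small $v\in\mathcal H_{n_o}$, define $\Phi(v)\in\mathcal H_{n_o}$ by

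$$\langle\Phi(v),\varphi\rangle_{\mathcal H}=\alpha\langle v,\varphi\rangle_{\mathcal H}+\int e_v\,M\varphi\qquad\forall\varphi\in\mathcal H_{n_o}.$$

Each zero of $\Phi$ gives a periodic solution of the closed loop.

**Proposition 3.** *For $\varepsilon$ small, independently of $n_o$, the map $\Phi$ has a zero $v^\circ$ with $\|v^\circ\|_{\mathcal H}\le K\varepsilon$ and $\|e_{v^\circ}\|^2\le K\alpha\varepsilon^2$.*

*Proof.* If $n_o=\infty$, take $v^\circ=v^*$. For finite $n_o$, we first find $v^\sharp\in\mathcal H_{n_o}$ such that

$$\|v^\sharp\|_{\mathcal H}\le K\varepsilon,\qquad \|M(v^\sharp-v^*)\|\le K\varepsilon\sqrt\alpha .\tag{17}$$

If $n_o$ is less than twice the largest degree of the $\psi_l$, take $v^\sharp=0$. Otherwise, multiply the $k$-th Fourier coefficient of $v^*$ by $\omega(k/n_o)$. Here $\omega$ is a fixed smooth even function, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. This preserves the constraints $\int v\psi_l=0$, and gives

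$$\|v^\sharp\|_{H^\gamma_T}\le K\varepsilon,\qquad \|v^\sharp-v^*\|\le K\varepsilon n_o^{-\gamma}.$$

With a fixed cut-off, split $v^*$ into a part of $H^5_T$ norm at most $K\varepsilon$ and a part vanishing near $J$. The first part is approximated in $H^4_T$ to within $K\varepsilon/n_o$. By Poisson summation, the convolution kernel and its derivatives decay faster than any power of $n_o$ away from $T\mathbb Z$. So the second part contributes at most $K\varepsilon/n_o$ in $H^4(J)$. This proves (17).

For $v\in\mathcal H_{n_o}$ with $\|v\|_{\mathcal H}\le r_0$, Proposition 2, the identity $e_{v^*}=0$ and (17) give

$$
\begin{aligned}
\langle\Phi(v),v-v^\sharp\rangle_{\mathcal H}&=\alpha\langle v,v-v^\sharp\rangle_{\mathcal H}+\int e_vM(v-v^*)+\int e_vM(v^*-v^\sharp)\\
&\ge\tfrac\alpha2\|v-v^\sharp\|_{\mathcal H}^2+\tfrac1{32}\|v-v^*\|_*^2-K_2\alpha\varepsilon^2 ,
\end{aligned}
$$

with $K_2$ independent of $n_o$. The right-hand side is nonnegative on the sphere $\|v-v^\sharp\|_{\mathcal H}=\sqrt{2K_2}\,\varepsilon$. By Brouwer's theorem, $\Phi$ has a zero $v^\circ$ in the closed ball bounded by this sphere. At that zero, the same inequality gives $\|v^\circ-v^*\|_*^2\le32K_2\alpha\varepsilon^2$. The first estimate of Proposition 2 concludes the proof. ∎

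### A.6 Stability Analysis

Consider a closed-loop solution, and put

$$\tilde v_j=v_j-v^\circ,\qquad p_j=x(jT)-x_{v_j}(0),\qquad U_j=\|\tilde v_j\|^2_{\mathcal H}+|p_j|^2 .$$

The following estimates hold while $U_j$ and $\varepsilon$ are below fixed thresholds.

On the $j$-th period, $x-x_{v_j}$ solves a homogeneous linear equation. Its matrix is bounded, and bounded in $C^3(J)$. Hence $e-e_{v_j}$ has norm at most $K|p_j|$ in $C^1([0,T])$ and in $C^3(J)$. The cut-offs in (6) are supported in $(0,T)$, so integration by parts gives

$$\Big|\int(e-e_{v_j})\,M\tilde v_j\Big|\le K|p_j|\,\|\tilde v_j\|_* .\tag{18}$$

Let $\eta_j\in\mathcal H_{n_o}$ represent the functional $\varphi\mapsto\int(e-e_{v^\circ})M\varphi$, the integral being over the $j$-th period. Since $\Phi(v^\circ)=0$, the law (7) reads

$$\Delta_j:=v_{j+1}-v_j=-\mu(\alpha\tilde v_j+\eta_j).$$

Proposition 2 and (18) give

$$2\langle\eta_j,\tilde v_j\rangle_{\mathcal H}\ge\tfrac1{16}\|\tilde v_j\|_*^2-K|p_j|^2,\qquad \|\Delta_j\|_{\mathcal H}^2\le K\mu^2\big(\alpha\|\tilde v_j\|_{\mathcal H}^2+\|\tilde v_j\|_*^2+|p_j|^2\big).$$

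By contraction of the period map and (10), $|p_{j+1}|\le\nu|p_j|+K\|\Delta_j\|_{\mathcal H}$. Therefore

$$|p_{j+1}|^2\le\nu|p_j|^2+K\|\Delta_j\|^2_{\mathcal H}.$$

Expand $\|\tilde v_j+\Delta_j\|_{\mathcal H}^2$ and add the last inequality. There is $\mu^\star>0$, independent of $n_o$, such that for $\mu\le\mu^\star$,

$$U_{j+1}\le U_j-\mu\alpha\|\tilde v_j\|_{\mathcal H}^2-\frac{\mu}{32}\|\tilde v_j\|_*^2-\frac{1-\nu}2|p_j|^2 .\tag{19}$$

We have $U_0\le K(|x(0)|+\|v_0\|_{\mathcal H}+\varepsilon)^2$. If $r$ is small, independently of $n_o$ and $\mu$, induction shows that the thresholds are never reached. So (19) holds for all $j$. This proves (8) and Lyapunov stability.

For finite $n_o$, (19) makes $U_j$ decay geometrically, which gives item 1 of Theorem 1. The $L^2$ bound in item 3 is Proposition 3. Moreover, $\|e_{v^\circ}\|_{C^1}\le K\varepsilon$. The elementary inequality $\|z\|_\infty^3\le K\|z\|_{C^1}\|z\|^2$ then gives the uniform bound.

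For $n_o=\infty$, summing (19) gives $p_j\to0$ and $\|\tilde v_j\|_*\to0$. The sequence $\tilde v_j$ is bounded in $H^\gamma_T$, which embeds compactly in $C^0_T$. Hence $\tilde v_j\to0$ uniformly. By (10), $x(t)-x_{v^*}(t)\to0$. Since $e_{v^*}=0$, Theorem 2 follows. ∎

## B Proof of Theorem 3

We return to the original plant. Take $(\zeta_i)$ outside the range of $\mathfrak M$. On a short interval to the right of $s_i$, let $(y_i,u_i)$ solve (3) with $y_i(s_i)=\zeta_i$. Let $\omega_i$ be a smooth cut-off, equal to $1$ near $s_i$ and to $0$ near the other end of that interval. Extending by zero and then periodically, set

$$y=\sum_i\omega_iy_i,\qquad u_y=\sum_i\omega_iu_i,\qquad d=-\sum_i\dot\omega_iy_i .$$

The function $d$ is smooth. On each arc, $\dot y=Ay+Bu_y-d$ and $Cy=0$, and $y$ jumps by $\zeta_i$ at $s_i$. It follows that

$$\dot X=AX+BU+d,\qquad CX=0\tag{20}$$

has no periodic solution with bounded $U$. Otherwise the restrictions of $(X+y,U+u_y)$ to the arcs would be a preimage of $(\zeta_i)$ under $\mathfrak M$.

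Suppose that the conclusion fails for this $d$ and some $c$. Then there are $\eta_k\to0$ and solutions $(x_k,u_k)$, bounded by $c\eta_k$, with $\limsup_t|e_k|\le\eta_k/k$. For $t\in[0,T]$, define

$$(X_k,U_k)(t)=\frac1{N_k\eta_k}\sum_{j=0}^{N_k-1}(x_k,u_k)(t+jT).$$

Choose $N_k\ge k$ so large that the same scaled average of $e_k$ is at most $2/k$ in absolute value. The pairs $(X_k,U_k)$ are bounded by $c$, and Taylor's formula gives

$$\dot X_k=AX_k+BU_k+d+O(\eta_k),\qquad CX_k=O(\eta_k+1/k),\qquad |X_k(T)-X_k(0)|\le 2c/N_k .$$

Along a subsequence, $X_k$ converges uniformly and $U_k$ converges weakly-$*$ in $L^\infty$. The limit is a periodic solution of (20) with bounded input, which is a contradiction. ∎

## C Proof of Theorem 4

**Items 1 and 2.** By (4), for a run of $\ell$ zeros with excess $N$, the spaces $\mathcal Z_i$ have total dimension $\ell(n-1)-N$. These spaces alone determine the jumps at the $\ell-1$ points $s_i$ inside the run. If $\mathfrak M$ is onto, then

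$$\ell(n-1)-N\ge(\ell-1)(n-1),$$

that is, $N\le n-1$. Comparing the dimensions of the domain and target of $\mathfrak M$ gives $N\le0$ for the full run.

If $n=2$, then $\mathcal Z_i=\{0\}$ at a pinned zero, and $\mathcal Z_i$ is spanned by the two one-sided solutions at a free zero. So $\mathfrak M$ is onto exactly when each $s_i$ is adjacent to a free zero.

**Item 3.** We proceed in three steps.

*Step 1: openness, and density of Assumption 2.* Assumption 2 is an open condition, and the cyclic sequence of signs of the $\lambda_i$ is locally constant.

For density, first perturb $C$ so that it never vanishes, which is possible since $n\ge2$. Adding $\eta C^\top/|C|^2$ to $B$ adds $\eta$ to $b$. By Sard's theorem, arbitrarily small values of $\eta$ make all the zeros simple. A small change of $A$ then moves each $C_1(t_i)$ in any desired direction without changing $b$. This achieves the other two requirements. If $B(t_i)=0$, then $\lambda_i=-1$ is already nonzero.

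Non-resonance is also open. After a translation of $t_i$, the operators in the proof of Lemma 1 depend continuously on $(A,B,C)$. So does the space $\ker C(t_i)\cap\ker C_1(t_i)$. The matrix of $\mathfrak M$ can therefore be chosen locally continuous.

In view of item 1, it remains to approximate any triple satisfying Assumption 2 and (C) by non-resonant ones.

*Step 2: a modified matching map.* For linear maps $\Gamma_i$ of $\ker C(s_i)$, let $\mathfrak M_\Gamma$ have components $x_{i+1}(s_i)-\Gamma_ix_i(s_i)$. We show that $\mathfrak M_\Gamma$ is onto for some $\Gamma$. If $m=0$, take $\Gamma=0$. Suppose now that $m>0$. By (C), there is at least one free zero.

By fact (a), the values of the $n-2$ through solutions at either end of an arc are independent. Complete them to a basis of $\ker C$ by a *marked* vector. For a free zero this is the value of the corresponding one-sided solution, and for a pinned zero it is arbitrary.

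Each $\ker C(s_i)$ now has an incoming basis, from arc $i$, and an outgoing basis, from arc $i+1$. Choose a bijection between them. Let $\Gamma_i$ send each incoming vector to twice its outgoing partner.

The bijections and the through solutions link the basis vectors into chains. Each chain is either closed or joins two marked vectors. A covector $(\pi_i)$ annihilating the range of $\mathfrak M_\Gamma$ satisfies

$$\pi_{i-1}\big(x(s_{i-1})\big)=\pi_i\big(\Gamma_ix(s_i)\big)\qquad\text{for all }(x,u)\in\mathcal Z_i .$$

Its values on successive outgoing vectors of a chain are thus halved at each step. It vanishes on every closed chain. By the one-sided solutions, it also vanishes on every chain that begins or ends at a free zero. It therefore suffices to choose the bijections so that every chain beginning at a pinned zero ends at a free one.

Let $\ell_i$ be the largest excess of a run ending at $t_i$, the empty run included. Since the total excess is nonpositive, allowing runs longer than $m$ would not change this number. By (C), $0\le\ell_i\le n-1$, and

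$$\ell_i=\ell_{i-1}+1\quad(i\in\mathcal P),\qquad \ell_i=\max(\ell_{i-1}-1,0)\quad(i\in\mathcal F).$$

At each $s_i$ we define a queue of $\ell_i$ incoming vectors, and we route the queue at $s_{i-1}$ into arc $i$, as follows.

- If $t_i$ is pinned, send the queue at $s_{i-1}$, in order, to the first $\ell_{i-1}\le n-2$ through solutions. The queue at $s_i$ consists of their end values, followed by the marked vector.
- If $t_i$ is free, send the head of the queue at $s_{i-1}$, if there is one, to the marked vector. Send the rest, in order, to the first $\ell_i\le n-2$ through solutions. Their end values form the queue at $s_i$.

Complete the bijections arbitrarily. A chain beginning at a pinned zero enters the queue and advances by one place at each free zero. It therefore ends at a free zero, as required.

*Step 3: realisation by a perturbation of $A$.* The minors of $\mathfrak M_\Gamma$ are polynomials in $\Gamma$. By Step 2, $\mathfrak M_\Gamma$ is thus onto for some $\Gamma$ arbitrarily close to the identity. Write $\Gamma_i=\exp Z_i$ on $\ker C(s_i)$, where $Z_i$ is a small $n\times n$ matrix with $C(s_i)Z_i=0$.

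Near $s_i$, let $Y_i(t)$ be the fundamental matrix of $A-BC_1/b$ with $Y_i(s_i)=I$. It satisfies $C(t)Y_i(t)=C(s_i)$. Let $\omega_i$ be a fixed smooth bump of integral one, supported just to the left of $s_i$, and add $\sum_i\omega_iY_iZ_iY_i^{-1}$ to $A$.

This perturbation is small in $C^\infty$ and is annihilated by $C$. It leaves $b$, $C_1$ and the $\lambda_i$ unchanged, and it multiplies each end value $x_i(s_i)$ by $\Gamma_i$. The matching map of the perturbed triple is therefore $\mathfrak M_\Gamma$, which is onto. ∎
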